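# Exact convergence bounds for a first-order dynamical system with Tikhonov regularization and arbitrary nondecreasing time scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous convex function on a Hilbert space, with a nonempty set of minimizers. We study the system $\dot x+\beta(t)\partial f(x)+cx\ni0$, assuming only that $\beta$ is positive and nondecreasing. At every time, we determine the exact worst case of the values, the gradients, the velocity and the distance to the Tikhonov curve. The bounds are governed by an exponential average of $\beta$. As a consequence, the rate $\mathcal O(1/\beta(t))$ holds for all $f$ if and only if $\beta(t+1)/\beta(t)$ is bounded. Exact bounds are also obtained for two-level hierarchical minimization and for the associated proximal algorithm.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We are interested in the problem
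$$\min\{f(x):x\in\mathcal H\}.\tag{$\mathcal P$}$$
Its solution set $S$ is assumed nonempty, and $x^*$ denotes the element of minimum norm of $S$. Our purpose is to find the best possible convergence bounds for
$$\dot x(t)+\beta(t)\partial f(x(t))+cx(t)\ni0,\qquad x(t_0)=x_0,\tag{1}$$
where $c>0$. We set
$$\varepsilon(t)=\frac{c}{\beta(t)},\qquad\varphi_t=f+\frac{\varepsilon(t)}2\|\cdot\|^2,\qquad y(t)=\operatorname{argmin}\varphi_t .$$

The selection of a solution by a vanishing quadratic term goes back to Tikhonov [14]. In the time variable $s=\int_{t_0}^t\beta$, system (1) becomes
$$x'+\partial f(x)+\varepsilon x\ni0.\tag{2}$$
Attouch and Cominetti [2], and then Cominetti, Peypouquet and Sorin [8], proved strong convergence to $x^*$ for (2) when $\varepsilon$ tends to zero and is not integrable. Attouch and Czarnecki [3] replaced the quadratic term by a general convex function.

Rates for (1) were given by Bagy, Chbani and Riahi [4, Theorem 2]. They take $\nabla f$ Lipschitz continuous and $\beta$ of class $\mathcal C^2$ tending to $+\infty$, with $\dot\beta/\beta\le c-\mu$ for some $\mu\in(0,c)$ and a further condition involving $\ddot\beta$. They obtain
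$$f(x(t))-\min f=\mathcal O\Big(\frac1{\beta}\Big),\qquad\|x(t)-y(t)\|^2=\mathcal O\Big(e^{-\mu t}+\frac{\dot\beta}\beta\Big),\qquad\|\nabla f(x(t))\|^2=\mathcal O\Big(\frac1\beta\Big).\tag{3}$$
The first and last rates become $o(1/\beta)$ if $\dot\beta/\beta\to0$.

The strongest general estimates we know were proved for (2), with $\varepsilon$ of class $\mathcal C^1$. Attouch, Chbani and Riahi [1, Theorem 3] treat the values, and Boţ and Nguyen [6, Proposition 2.6] treat the residual of a continuous monotone operator. In the time $t$, these results bound $f(x(t))-\min f$ and $\|\nabla f(x(t))\|$ by a multiple of
$$\frac1{\beta(t)}+e^{-ct}+\int_{t_0}^te^{-c(t-s)}\frac{\dot\beta(s)}{\beta(s)^2}\,ds.\tag{4}$$
Together with its velocity estimate, [6] already improves the last two orders in (3). However, (4) never decays faster than $e^{-ct}$, whatever the growth of $\beta$.

We show that the behaviour of (1) is determined by
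$$B(t)=\int_{t_0}^te^{-c(t-s)}\beta(s)\,ds\qquad\text{and}\qquad\theta(t)=1-\frac{cB(t)}{\beta(t)}.\tag{5}$$
For $x_0=0$ and smooth $f$, our main result reads as follows. For every positive nondecreasing $\beta$ and every $t>t_0$,
$$f(x(t))-\min f\le\frac{\|x^*\|^2}{4B(t)},\qquad\|x(t)-y(t)\|\le\theta(t)\|x^*\|,\qquad\|\nabla f(x(t))\|\le\frac{\|x^*\|}{B(t)}.$$
Each right-hand side is the exact worst case, for each $\beta$ and each $t$. The full statement covers nonsmooth $f$, nonzero $x_0$ and the velocity.

Several ideas come from earlier work. Our energy inequality extends to (1) the classical one for the unregularized flow, whose proximal form is Güler's [10, Lemma 2.2]. Differentiating the operator along a regularized trajectory is a device used in [6] and by Suh, Park and Ryu [12]. The search for exact worst cases, the Huber-type extremal functions and the use of weights depending on the final time originate in the work of Drori and Teboulle [9]. The constant $1/4$ for the unregularized proximal method is due to Taylor, Hendrickx and Glineur [13], and Kim [11] found the exact rate of gradient descent on a fixed strongly convex function. To our knowledge, exact bounds for a general time-dependent regularization have not been given before.

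Section 2 contains the Lyapunov analysis and the main result, Theorem 4. Section 3 specializes it to two families of parameters, and Section 4 proves its optimality. Section 5 treats the hierarchical extension proposed in [4, Section 5], and Section 6 the implicit discretization. The last section discusses the results and their limits.

## 2 Exact convergence rates for the continuous system

We work under the following conditions:

- $(\mathbf H_f)$ $f$ is proper, convex and lower semicontinuous, and $S\neq\emptyset$.
- $(\mathbf H_\beta)$ $\beta:[t_0,+\infty)\to(0,+\infty)$ is nondecreasing.

In particular, $\beta$ may be discontinuous. We take $x_0\in\operatorname{dom}f$. A solution of (1) belongs to $H^1(t_0,T;\mathcal H)$ for every $T$ and satisfies the inclusion almost everywhere. It exists and is unique (see the Appendix).

Since $\varphi_t(y(t))\le\varphi_t(x^*)$ and $f(y(t))\ge f(x^*)$, we have $\|y(t)\|\le\|x^*\|$. Besides (5), we use
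$$\gamma(t)=e^{c(t-t_0)},\qquad\tau=\gamma B=\int_{t_0}^{t}\gamma\beta,\qquad\eta=\gamma\theta=\gamma-\varepsilon\tau,\qquad r(t)=\frac{\|x_0\|}{\gamma(t)}.$$

**Lemma 1.** *Assume $(\mathbf H_\beta)$.*

*i) We have $1/\gamma\le\theta\le1$ and $\dot B=\beta\theta$ almost everywhere. Thus $B$ is increasing.*

*ii) If $\beta\to+\infty$, then $B\to+\infty$. Moreover, $\beta=\mathcal O(B)$ as $t\to+\infty$ if and only if*
$$\sup_{t\ge t_0}\frac{\beta(t+1)}{\beta(t)}<+\infty.\tag{D}$$

*iii) If $\beta$ is locally absolutely continuous, then $\dot\eta=-\tau\dot\varepsilon\ge0$ and $\gamma\beta\theta=\beta(t_0)+\int_{t_0}^t\gamma\dot\beta$.*

*Proof.* Monotonicity gives $cB\le(1-1/\gamma)\beta$, and $\dot B=\beta-cB$. This proves i).

For $t\ge t_0+1$ we have $cB(t)\ge(1-e^{-c})\beta(t-1)$. This gives the first claim of ii) and the sufficiency of (D). Conversely, suppose $\beta\le KB$ for large $t$. Then $\dot B\le KB$, so
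$$\beta(t+1)\le KB(t+1)\le Ke^KB(t)\le Ke^K\beta(t)/c.$$

Finally, iii) follows from $\dot\gamma=\varepsilon\dot\tau$ and $\gamma\beta\theta=\gamma\beta-c\tau$. ∎

To define the energy, fix $z\in\operatorname{dom}f$ and $r_0>\|x_0\|$. For $P\in\mathcal H$, $M\ge0$ and $\eta>0$, put
$$\Psi(P,M,\eta)=\frac{\|P-\eta z\|^2-2\eta M}{\omega}-\omega,\qquad\text{where }\omega=r_0+\eta\|z\|.$$

**Lemma 2.** *The function $\Psi$ is nonincreasing in $\eta$, and $\Psi(x_0,M,1)\le0$.*

*Proof.* With $Z=P-\eta z$,
$$\partial_\eta\Psi=-\frac{2\langle z,Z\rangle}{\omega}-\frac{\|z\|\|Z\|^2}{\omega^2}-\|z\|-\frac{2Mr_0}{\omega^2}\le-\|z\|\Big(\frac{\|Z\|}\omega-1\Big)^2.$$
The second claim follows from $\|x_0-z\|\le r_0+\|z\|$. ∎

Given $\xi\in\partial f(x)$, write
$$v=\xi+\varepsilon x\in\partial\varphi_t(x),\qquad D=f(z)-f(x)-\langle\xi,z-x\rangle\ge0.$$
Then $\langle v,x-z\rangle-D=\varphi_t(x)-\varphi_t(z)+\frac\varepsilon2\|x-z\|^2$. Since $\theta+\varepsilon B=1$, this gives the identity
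$$\|\theta(x-z)+Bv\|^2-2\theta BD=B^2\|v\|^2+2\theta B\big(\varphi_t(x)-\varphi_t(z)\big)+\theta\|x-z\|^2.\tag{6}$$

**Proposition 3.** *Assume $(\mathbf H_f)$ and $(\mathbf H_\beta)$, and let $t>t_0$. Then $\partial\varphi_t(x(t))\ne\emptyset$. Its element of minimum norm $v(t)$ satisfies, for all $z\in\operatorname{dom}f$,*
$$B^2\|v\|^2+2\theta B\big(\varphi_t(x)-\varphi_t(z)\big)+\theta\|x-z\|^2\le\big(r+\theta\|z\|\big)^2,\tag{7}$$
*where all functions are evaluated at $t$.*

*Proof.* Fix $T>t_0$. It suffices to prove (7) at time $T$ for some element of $\partial\varphi_T(x(T))$.

*Step 1: $\nabla f$ is Lipschitz, and $\beta$ is Lipschitz on $[t_0,T]$.* The function $\xi=\nabla f(x)$ is Lipschitz on $[t_0,T]$, hence differentiable almost everywhere. Monotonicity of $\nabla f$ gives $\langle\dot\xi,\dot x\rangle\ge0$. As $\dot x=-\beta v$, we get $\langle\dot\xi,v\rangle\le0$.

Set $P=\gamma x+\tau\xi$ and consider the energy
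$$E(t)=\Psi\big(P(t),\tau(t)D(t),\eta(t)\big).$$
From (1) and the definitions,
$$\dot P=\tau\dot\xi,\qquad P-\eta z=\eta(x-z)+\tau v,\qquad\dot D=\langle\dot\xi,x-z\rangle.$$
Using Lemmas 1 and 2, we obtain almost everywhere
$$\begin{aligned}\dot E&=\dot\eta\,\partial_\eta\Psi+\frac2\omega\Big(\langle\dot P,P-\eta z\rangle-\eta\tau\dot D-\eta\dot\tau D\Big)\\&=\dot\eta\,\partial_\eta\Psi+\frac2\omega\Big(\tau^2\langle\dot\xi,v\rangle-\eta\dot\tau D\Big)\le0.\end{aligned}$$
Hence $E(T)\le E(t_0)=\Psi(x_0,0,1)\le0$. At time $T$ this reads
$$\|\eta(x-z)+\tau v\|^2-2\eta\tau D\le(r_0+\eta\|z\|)^2.$$
Divide by $\gamma^2$, let $r_0\downarrow\|x_0\|$, and use (6) to get (7).

*Step 2: $\nabla f$ is Lipschitz, and $\beta$ is general.* Let $\beta_n$ be the piecewise affine interpolant of $\beta$ on the uniform partition of $[t_0,T]$ into $n$ intervals. It is positive, nondecreasing and Lipschitz. Also $\beta_n(T)=\beta(T)$ and $\beta_n\to\beta$ in $L^1(t_0,T)$. By monotonicity of $\nabla f$, the corresponding solutions satisfy
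$$\|x_n(T)-x(T)\|\le\int_{t_0}^T|\beta_n-\beta|\,\|\nabla f(x)\|\,dt\longrightarrow0.$$
So every term of (7) passes to the limit.

*Step 3: the general case.* Let $x_\lambda$ solve (1) with $f$ replaced by its Moreau envelope $f_\lambda$. Put $\xi_\lambda=\nabla f_\lambda(x_\lambda)$, so that $\xi_\lambda\in\partial f(x_\lambda-\lambda\xi_\lambda)$. The selection $\xi=-(\dot x+cx)/\beta$ of $\partial f(x)$ is square integrable on $[t_0,T]$. By monotonicity,
$$\langle\xi_\lambda-\xi,x_\lambda-x\rangle\ge\lambda\langle\xi_\lambda-\xi,\xi_\lambda\rangle\ge-\frac\lambda4\|\xi\|^2.$$
Therefore $\|x_\lambda(T)-x(T)\|^2\le\frac\lambda2\int_{t_0}^T\beta\|\xi\|^2\to0$ as $\lambda\to0$.

Apply Step 2 to $f_\lambda$, and use
$$f_\lambda(z)\le f(z),\qquad f_\lambda(x_\lambda)\ge f(x_\lambda-\lambda\xi_\lambda)\ge\min f.$$
Inequality (7) then shows that $\xi_\lambda(T)$ stays bounded as $\lambda\to0$. Along a sequence it converges weakly, while $x_\lambda(T)-\lambda\xi_\lambda(T)\to x(T)$ strongly. The weak limit thus belongs to $\partial f(x(T))$. Lower semicontinuity of $f$ and weak lower semicontinuity of the norm yield (7). ∎

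From now on, $v(t)$ is as in Proposition 3 and $\xi(t)=v(t)-\varepsilon(t)x(t)\in\partial f(x(t))$. For differentiable $f$, this is $\nabla f(x(t))$. In all cases $\dot x=-\beta v$ almost everywhere (see the Appendix), so a bound on $v$ is a bound on the velocity.

**Theorem 4.** *Assume $(\mathbf H_f)$ and $(\mathbf H_\beta)$, let $x$ solve (1), and set*
$$\rho(t)=\|x^*\|+r(t),\qquad\sigma(t)=\theta(t)\|x^*\|+r(t).$$
*Then, for every $t>t_0$,*
$$f(x(t))-\min f\le\frac{\rho(t)^2}{4B(t)},\tag{8}$$
$$\|x(t)-y(t)\|\le\sigma(t),\tag{9}$$
$$\|\xi(t)\|\le\frac{\rho(t)}{B(t)},\tag{10}$$
$$\|v(t)\|\le\frac{\sigma(t)}{B(t)}.\tag{11}$$
*If $\beta(t)\to+\infty$, then $x(t)\to x^*$ strongly and $f(x(t))-\min f=o(1/B(t))$. If in addition $\theta(t)\to0$, then $\beta(t)\xi(t)\to-cx^*$ strongly.*

*Proof.* Take first $z=y=y(t)$ in (7). The right-hand side is at most $\sigma^2$ and the three terms on the left are nonnegative, which proves (11). Strong convexity gives
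$$\|v\|\ge\varepsilon\|x-y\|,\qquad\varphi_t(x)-\varphi_t(y)\ge\frac\varepsilon2\|x-y\|^2.$$
As $\varepsilon B=1-\theta$, the left-hand side of (7) is at least
$$\big((1-\theta)^2+\theta(1-\theta)+\theta\big)\|x-y\|^2=\|x-y\|^2.$$
This proves (9).

Take now $z=x^*$. We may suppose $\sigma>0$, by enlarging $r$ in (7) and passing to the limit afterwards. Put $W=\theta(x-x^*)+Bv$. By (6) and (7),
$$\|W\|^2\le\sigma^2+2\theta BD.$$
Moreover,
$$x-x^*+B\xi=W-(1-\theta)x^*,\qquad(1-\theta)\|x^*\|=\rho-\sigma,\qquad\theta\rho\le\sigma.$$
The Cauchy–Schwarz inequality gives
$$\|x-x^*+B\xi\|^2\le\big(\|W\|+\rho-\sigma\big)^2\le\rho\Big(\frac{\|W\|^2}\sigma+\rho-\sigma\Big)\le\rho^2+2BD.$$
Write $d=\|x-x^*\|$ and $F=f(x)-\min f$. Since $\langle\xi,x-x^*\rangle-D=F$, we have obtained
$$d^2+2BF+B^2\|\xi\|^2\le\rho^2.\tag{12}$$
This contains (10). Multiplying (12) by $d^2$ and using $0\le F\le d\|\xi\|$, we find $(d^2+BF)^2\le\rho^2d^2$. Hence
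$$BF\le d(\rho-d)\le\frac{\rho^2}4,\tag{13}$$
which proves (8).

Suppose $\beta\to+\infty$. Strong convergence is known from [8], and we include the short argument. By (12), $x$ is bounded. By (8) and Lemma 1, its weak cluster points lie in $S$. The characterization of $x^*$ as a projection then gives $\liminf\langle x^*,x(t)-x^*\rangle\ge0$. By monotonicity of $\partial f$,
$$\frac12\frac{\mathrm d}{\mathrm dt}\|x-x^*\|^2\le-c\|x-x^*\|^2-\langle cx^*,x-x^*\rangle.\tag{14}$$
Gronwall's lemma yields $d(t)\to0$, and then (13) gives $BF\to0$.

Finally, (11) reads $\|\beta\xi+cx\|\le c\sigma/(1-\theta)$, and this tends to zero when $\theta\to0$. ∎

**Remark 1.** The condition $\dot\beta/\beta\le c-\mu$ of [4] implies (D). Under (D) and $\beta\to+\infty$, Theorem 4 gives
$$f(x(t))-\min f=o(1/\beta(t)),\qquad\|\xi(t)\|^2=\mathcal O(1/\beta(t)^2),$$
without requiring $\dot\beta/\beta\to0$. The proof in [4] also uses that $e^{\mu t}\dot\beta/\beta$ is eventually nondecreasing. In that case Lemma 1 iii) gives $\theta=\mathcal O(e^{-ct}+\dot\beta/\beta)$. So the bound on $\|x-y\|^2$ in (3) holds for $\|x-y\|$ itself.

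## 3 Particular choices of $\beta(t)$

Let $\beta$ be of class $\mathcal C^2$ with $\dot\beta>0$. L'Hôpital's rule and Lemma 1 iii) give two rules:

- if $\dot\beta/\beta\to\kappa\in[0,+\infty)$, then $B\sim\beta/(c+\kappa)$;
- if $\ddot\beta/\dot\beta\to0$, then $\theta\sim\dot\beta/(c\beta)$.

Throughout this section, $f$ satisfies $(\mathbf H_f)$ and $t_0>1$.

### 3.1 Case $\beta(t)=t^m\ln^pt$

Let $(m,p)\in\mathbb R_+^2\setminus\{(0,0)\}$. Then $B\sim\beta/c$ and $\theta\sim\frac1{ct}\big(m+\frac p{\ln t}\big)$. Theorem 4 gives the following.

**Corollary 5.** *We have $f(x(t))-\min f=o(1/\beta(t))$, $\beta(t)\xi(t)\to-cx^*$, and*
$$\|x(t)-y(t)\|\le\frac{\|x^*\|+o(1)}{ct}\Big(m+\frac p{\ln t}\Big).$$

### 3.2 Case $\beta(t)=t^me^{\kappa t^\nu}$

Let $m\ge0$, $\kappa>0$ and $\nu>0$. The rules above cover $\nu\le1$. For $\nu>1$, l'Hôpital's rule gives $B\sim\beta/(\kappa\nu t^{\nu-1})$. Accordingly, set
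$$\Lambda(t)=\begin{cases}c&\text{if }\nu<1,\\c+\kappa&\text{if }\nu=1,\\\kappa\nu t^{\nu-1}&\text{if }\nu>1.\end{cases}$$

**Corollary 6.** *We have $x(t)\to x^*$ and*
$$f(x(t))-\min f=o\Big(\frac{\Lambda(t)}{\beta(t)}\Big),\qquad\|\xi(t)\|\le\big(\|x^*\|+o(1)\big)\frac{\Lambda(t)}{\beta(t)}.$$
*If $\nu<1$, then also $\|x(t)-y(t)\|\le(\|x^*\|+o(1))\,\kappa\nu t^{\nu-1}/c$.*

The hypotheses of [4, Theorem 2] exclude $\nu>1$, as well as $\nu=1$ with $\kappa\ge c$.

The choice $\beta=e^t$, with the new time $s=e^t$, corresponds to (2) with $\varepsilon=c/s$. For every $c>0$ we obtain values of order $o(1/s)$ and $\limsup s\|\xi\|\le(1+c)\|x^*\|$. For $c<1$, estimate (4) gives only $\mathcal O(s^{-c})$. For $c=1$, we recover the constant $2$ known for the anchored flow [12].

## 4 Examples for the optimality of the convergence rates

**Example 1.** For $\delta>0$, define
$$h_\delta(s)=\begin{cases}0&\text{if }s\le0,\\s^2/(2\delta)&\text{if }0\le s\le\delta,\\s-\delta/2&\text{if }s\ge\delta.\end{cases}$$
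Let $R>2\delta$, $a>0$, $x_0\le0$, and $f(s)=a\,h_\delta(R-s)$ on $\mathbb R$. Then $f'$ is $(a/\delta)$-Lipschitz, $\min f=0$, $x^*=R$, and $f'=-a$ on $(-\infty,R-\delta]$.

If $aB(T)\le\rho(T)-\delta$, the solution of (1) on $[t_0,T]$ is
$$x(t)=aB(t)-r(t).\tag{15}$$
Indeed, this function solves $\dot x+cx=a\beta$, is increasing, and satisfies $x(T)\le R-\delta$.

**Theorem 7.** *Fix $\beta$ satisfying $(\mathbf H_\beta)$, a time $T>t_0$, and values $\|x^*\|>0$ and $\|x_0\|\ge0$. In each of (8)–(11), the supremum of the left-hand side at time $T$, over all data with these norms, equals the right-hand side. This remains true if one only allows convex functions on $\mathbb R$ with Lipschitz derivative.*

*Proof.* We use Example 1 with three values of $a$, all quantities being evaluated at $T$. Each of them satisfies $aB\le\rho-\delta$.

- For $a=\rho/(2B)$, we get $f(x)=\rho(\rho-\delta)/(4B)$.
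- For $a=\varepsilon(R-\delta)$, we get $y=R-\delta$ and $y-x=\sigma-\theta\delta$.
- For $a=(\rho-\delta)/B$, we get $x=R-\delta$, $|\xi|=(\rho-\delta)/B$ and $|v|=(\sigma-\theta\delta)/B$.

It remains to let $\delta\to0$. ∎

These functions depend on $T$. The next result shows that the orders cannot be improved even when the constants may depend on $f$.

**Theorem 8.** *Assume $(\mathbf H_\beta)$ and let $\psi$ be a positive function. Let $\mathcal F$ be the class of convex functions on $\ell^2$ with Lipschitz gradient and $S\ne\emptyset$, and take $x_0=0$. As $t\to+\infty$:*

*i) $f(x(t))-\min f=\mathcal O(\psi)$ for each $f\in\mathcal F$ if and only if $1/B=\mathcal O(\psi)$;*

*ii) $\|\nabla f(x(t))\|=\mathcal O(\psi)$ for each $f\in\mathcal F$ if and only if $1/B=\mathcal O(\psi)$;*

*iii) $\|x(t)-y(t)\|=\mathcal O(\psi)$ for each $f\in\mathcal F$ if and only if $\theta=\mathcal O(\psi)$.*

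*In particular, (D) is necessary and sufficient for the rate $\mathcal O(1/\beta)$ in i) and in ii).*

*Proof.* Sufficiency follows from Theorem 4. For necessity, let $t_n\to+\infty$ with $t_n\ge t_0+1$, and put $R_n=2^{-n}$. Consider
$$f(u)=\sum_{n\ge1}a_nh_{R_n/4}(R_n-u_n),\qquad0<a_n\le\frac{R_n}{2B(t_n)}.$$
With $L=2/B(t_0+1)$, the $n$-th term has an $L$-Lipschitz derivative and lies between $0$ and $\frac L2(R_n-u_n)^2$. So $f\in\mathcal F$, with $\min f=0$ and $x^*=(R_n)$. The coordinates evolve independently, and by (15) the $n$-th coordinate of $x(t_n)$ is $a_nB(t_n)$.

If $1/B\ne\mathcal O(\psi)$, choose $t_n$ with $1/B(t_n)\ge8^n\psi(t_n)$, and take $a_n=R_n/(2B(t_n))$. Then
$$f(x(t_n))\ge\frac{3R_n^2}{16B(t_n)}\ge\frac3{16}2^n\psi(t_n),\qquad\|\nabla f(x(t_n))\|\ge a_n\ge\frac{4^n}2\psi(t_n).$$

If $\theta\neq\mathcal O(\psi)$, choose $t_n$ with $\theta(t_n)\ge4^n\psi(t_n)$, and take $a_n=\varepsilon(t_n)R_n/2$. The $n$-th coordinate of $y(t_n)$ is $R_n/2$, so
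$$\|x(t_n)-y(t_n)\|\ge\theta(t_n)R_n/2\ge2^{n-1}\psi(t_n).$$

The last assertion follows from Lemma 1 ii). ∎

**Example 2.** Monotonicity of $\beta$ cannot simply be omitted. Take $c=1$, $t_0=0$, $x_0=0$ and $f(s)=\max(1-s,0)$. Let $\beta=K\ge2$ on $[0,1]$ and $\beta=1/2$ on $(1,2]$. Then $x(1)=1$ and $f(x(2))=(1-e^{-1})/2$. Since $B(2)\to+\infty$ as $K\to+\infty$, (8) fails for large $K$.

## 5 Extension to two-level hierarchical minimization

In [4, Section 5] it is proposed to obtain the same performance when a general function $g$ is to be minimized over $S$. The corresponding system is
$$\dot x(t)+\beta(t)\partial f(x(t))+\partial g(x(t))\ni0,\qquad x(t_0)=x_0.\tag{16}$$
We assume that $g$ is proper and lower semicontinuous, and that $g-\frac c2\|\cdot\|^2$ is convex. In this section $c=0$ is allowed.

A solution is a function $x$, of class $H^1$ on bounded intervals, such that $\dot x+\beta\xi+\zeta=0$ almost everywhere for some selections $\xi\in\partial f(x)$ and $\zeta\in\partial g(x)$ that are square integrable on bounded intervals. One exists, for example, when $\nabla g$ is Lipschitz. We keep the definitions of $B,\theta,\gamma,\tau,\eta$ and add
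$$A(t)=\int_{t_0}^te^{-c(t-s)}\,ds.$$

**Theorem 9.** *Assume $(\mathbf H_f)$ and $(\mathbf H_\beta)$, let $x$ solve (16), and let $T>t_0$.*

*i) If $z\in S$ and $p\in\partial g(z)$, then*
$$f(x(T))-\min f\le\frac1{4B(T)}\Big(\frac{\|x_0-z\|}{\gamma(T)}+A(T)\|p\|\Big)^2.$$

*ii) If $p\in\partial g(z)$ and $-p/\beta(T)\in\partial f(z)$, so that $z$ minimizes $f+g/\beta(T)$, then*
$$\|x(T)-z\|\le\frac{\|x_0-z\|}{\gamma(T)}+\Big(A(T)-\frac{B(T)}{\beta(T)}\Big)\|p\|.$$

*For all $c$, $\beta$, $T$ and all positive values of $\|x_0-z\|$ and $\|p\|$, each bound is attained in $\mathcal H=\mathbb R$.*

*Proof.* Let $q=\|p\|$, $d_0>\|x_0-z\|$ and $\ell=d_0+q\gamma A$. Then $\dot\ell=q\gamma=q\dot\tau/\beta$. Since $\tau\le\beta\gamma A$,
$$\dot\ell\tau-\ell\dot\tau=\gamma(q\tau-\beta\ell)<0,$$
so $\ell/\tau$ is decreasing. Fix a real number $a<\ell(T)/\tau(T)$. Then $u=\ell-a\tau$ is positive on $[t_0,T]$, and $b=\gamma\tau/u$ is nondecreasing there. Put
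$$w=\frac{\gamma(x-z)}u,\qquad N=\frac{\|w\|^2}2,\qquad F=f(x)-f(z),\qquad K=g(x)-g(z)-\frac c2\|x-z\|^2.$$

With $\chi=\zeta-c(x-z)$, convexity gives
$$F\le\langle\xi,x-z\rangle,\qquad\langle p,x-z\rangle\le K\le\langle\chi,x-z\rangle.$$
Since $b(x-z)=\tau w$ and $\dot b\ge0$, the chain rule (Lemma 12) yields
$$(bF)'\le\langle\xi,(\tau w)'\rangle,\qquad(bK)'\le\langle\chi,(\tau w)'\rangle,$$
where primes denote time derivatives. Equation (16) reads $(uw)'=-\dot\tau(\xi+\chi/\beta)$. Therefore
$$(bF)'+\frac{(bK)'}\beta\le-\frac{\langle(uw)',(\tau w)'\rangle}{\dot\tau}=-(uN)'-\frac{\dot u}{\dot\tau}(\tau N)'-\frac{u\tau}{\dot\tau}\|\dot w\|^2.$$
Now $\dot u/\dot\tau=q/\beta-a$. Setting $H=bK+q\tau(N+\frac12)$, we obtain
$$\big(bF+(u-a\tau)N\big)'+\frac{\dot H}\beta\le\frac{\dot\ell}2.\tag{17}$$

We have $H(t_0)=0$ and
$$H\ge\tau\Big(\langle p,w\rangle+\frac q2\big(\|w\|^2+1\big)\Big)\ge0.$$
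The function $1/\beta-1/\beta(T)$ is nonnegative and nonincreasing on $[t_0,T]$. Up to a null set, it is thus a positive superposition of indicator functions of intervals $[t_0,s]$. It follows that $\int_{t_0}^T\dot H/\beta\ge H(T)/\beta(T)$. Integrating (17) and using $N(t_0)\le1/2$, we get at time $T$
$$bF+(u-a\tau)N+\frac H\beta\le\frac\ell2.\tag{18}$$

For i), take $a=\ell(T)/(2\tau(T))$. At time $T$ we have $u=a\tau=\ell/2$, so (18) gives $F\le\ell^2/(4\gamma\tau)$.

For ii), take $a=q/\beta(T)$. This is admissible, because at time $T$
$$u=d_0+q\gamma(A-B/\beta)\ge d_0.$$
Inequality (18) becomes $b(F+K/\beta)+uN\le u/2$. The assumption on $p$ gives $F+K/\beta\ge0$. Hence $\|w(T)\|\le1$, that is, $\|x(T)-z\|\le u(T)/\gamma(T)$.

In both cases we conclude by letting $d_0\downarrow\|x_0-z\|$.

For equality, take $z=0$, $x_0=d_0$, $f(s)=a\max(s,0)$ and $g(s)=\frac c2s^2-qs$, with the respective values of $a$ above. The solution on $[t_0,T]$ is $x=u/\gamma>0$, and it attains the corresponding bound. ∎

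For $c=0$, the exact bound in i) is at least $\|p\|^2(T-t_0)/(4\beta(T))$. Without strong convexity there is therefore no bound $C/\beta(T)$ with $C$ depending only on $\|x_0-z\|$ and $\|p\|$. For $c>0$, the rates of the quadratic case persist.

**Theorem 10.** *In the setting of Theorem 9, suppose that $c>0$, that $g$ is of class $\mathcal C^1$ on $\mathcal H$, and that $\beta\to+\infty$. Let $\bar x$ be the minimizer of $g$ over $S$. Then $x(t)\to\bar x$ strongly and*
$$f(x(t))-\min f=o(1/B(t)).$$
*Suppose moreover that $f$ is differentiable, that $\nabla f$ and $\nabla g$ are Lipschitz on bounded sets, and that $\beta$ is locally absolutely continuous. Then*
$$\limsup_{t\to+\infty}B(t)\|\nabla f(x(t))\|\le\frac{\|\nabla g(\bar x)\|}c.$$

*Proof.* The vector $p=\nabla g(\bar x)$ satisfies $\langle p,z-\bar x\rangle\ge0$ for $z\in S$. In place of (14) we have
$$\frac12\frac{\mathrm d}{\mathrm dt}\|x-\bar x\|^2\le-c\|x-\bar x\|^2-\langle p,x-\bar x\rangle.$$
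So $x$ is bounded. By Theorem 9 i), its weak cluster points lie in $S$, and $x(t)\to\bar x$ follows as in Theorem 4.

Fix $\delta>0$ and apply Theorem 9 i) with initial time $t-\delta$. The function $B$ is then replaced by
$$B(t)-e^{-c\delta}B(t-\delta)\ge(1-e^{-c\delta})B(t).$$
As $x(t-\delta)\to\bar x$, we get
$$\limsup_{t\to+\infty}B(t)\big(f(x(t))-\min f\big)\le\frac{(1-e^{-c\delta})\|p\|^2}{4c^2}.$$
Letting $\delta\to0$ gives the rate of the values.

For the gradients, put
$$k=\frac1\beta,\quad\zeta=\nabla g(x),\quad v=\nabla f(x)+k\zeta,\quad G=g(x)-g(\bar x),\quad\Phi=f(x)-\min f+kG.$$
Then $\dot x=-\beta v$, $\dot\eta=-c\tau\dot k\ge0$ and $\dot\Phi=-\beta\|v\|^2+\dot kG$. Convexity of $f$ and strong convexity of $g$ give, almost everywhere,
$$\big(\gamma\|x-\bar x\|^2\big)'\le-2\dot\tau\Phi,\qquad\tfrac12\big(\|v\|^2\big)'\le-c\|v\|^2+\dot k\langle\zeta,v\rangle.$$
Consider $\mathcal E=\gamma\|x-\bar x\|^2+2\tau\Phi+\tau^2\|v\|^2/\eta$. Since $\dot\tau-c\tau=\beta\eta$, the terms in $\tau\beta\|v\|^2$ cancel, and
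$$\dot{\mathcal E}\le-\dot\eta\Big(\frac{2G}c+\frac{2\tau}{c\eta}\langle\zeta,v\rangle+\frac{\tau^2}{\eta^2}\|v\|^2\Big)\le\dot\eta\Big(\frac{\|\zeta\|^2}{c^2}-\frac{2G}c\Big).$$
The last bracket tends to $R^2$, where $R=\|p\|/c$. So for each $\delta>0$ there is $C_\delta\ge0$ with $\mathcal E\le C_\delta+(R^2+\delta)\eta$. Multiplying by $\eta/\gamma^2$ and using $B\Phi\ge-|G|/c$, we find
$$B^2\|v\|^2\le\theta^2R^2+\delta+\frac{C_\delta}\gamma+\frac{2|G|}c.$$
Thus $B\|v\|\le\theta R+o(1)$. Finally,
$$B\|\nabla f(x)\|\le B\|v\|+(1-\theta)\frac{\|\zeta\|}c\le R+o(1).\qquad∎$$

## 6 Exact rates for the implicit discretization

Let $0<\alpha<1$ and let $(\beta_k)_{k\ge1}$ be positive and nondecreasing. The algorithm
$$x_k=\operatorname{prox}_{\beta_kf}(\alpha x_{k-1}),\qquad k\ge1,\tag{19}$$
is studied in [5, Theorem 5.3]. There, $\mathcal O$-estimates are proved when $\beta_{k+1}/\beta_k$ and the ratio of successive increments of $(\beta_k)$ have the same finite limit. We need no such condition. Set
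$$B_k=\sum_{j=1}^k\alpha^{k-j}\beta_j,\qquad\varepsilon_k=\frac{1-\alpha}{\beta_k},\qquad\theta_k=1-\varepsilon_kB_k,\qquad r_k=\alpha^k\|x_0\|.$$
Let $\xi_k=(\alpha x_{k-1}-x_k)/\beta_k\in\partial f(x_k)$ and $v_k=\xi_k+\varepsilon_kx_k$, and let $y_k$ minimize $f+\frac{\varepsilon_k}2\|\cdot\|^2$.

**Theorem 11.** *Under $(\mathbf H_f)$, the bounds (8)–(11), written with these quantities, hold for (19) at every $k\ge1$. They are exact in the sense of Theorem 7.*

*Proof.* Put $\gamma_k=\alpha^{-k}$, $\tau_k=\gamma_kB_k$, $\eta_k=\gamma_k\theta_k$ and $P_k=\gamma_kx_k+\tau_k\xi_k$, with $\tau_0=0$. For $k\ge0$, the definitions give
$$\eta_{k+1}=\gamma_k-\varepsilon_{k+1}\tau_k,\qquad P_{k+1}=\gamma_kx_k+\tau_k\xi_{k+1}.$$
Hence $\eta_1=1$, $P_1=x_0$, and $(\eta_k)$ is nondecreasing.

Fix $z\in\operatorname{dom}f$ and $k\ge1$, and write $\eta=\eta_{k+1}$. Then
$$P_{k+1}-P_k=\tau_k(\xi_{k+1}-\xi_k),\qquad P_{k+1}-\eta z=\eta(x_k-z)-\frac{\tau_k}{\beta_{k+1}}(x_{k+1}-x_k).$$
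Let $D_k=f(z)-f(x_k)-\langle\xi_k,z-x_k\rangle\ge0$. The subgradient inequality at $x_{k+1}$ gives
$$D_{k+1}-D_k\ge\langle\xi_{k+1}-\xi_k,x_k-z\rangle.$$
Together with the monotonicity of $\partial f$, this yields
$$\begin{aligned}\|P_{k+1}-\eta z\|^2-\|P_k-\eta z\|^2&\le2\langle P_{k+1}-P_k,P_{k+1}-\eta z\rangle\\&\le2\eta\tau_k(D_{k+1}-D_k)\\&\le2\eta(\tau_{k+1}D_{k+1}-\tau_kD_k).\end{aligned}$$
By this inequality and Lemma 2,
$$\Psi(P_{k+1},\tau_{k+1}D_{k+1},\eta_{k+1})\le\Psi(P_k,\tau_kD_k,\eta_{k+1})\le\Psi(P_k,\tau_kD_k,\eta_k),$$
and $\Psi(P_1,\tau_1D_1,\eta_1)\le0$. As in Step 1 of Proposition 3, (7) follows at every index.

The passage from (7) to (8)–(11) is purely algebraic, so it applies unchanged. In Example 1 the iterates are $x_k=aB_k-r_k$ as long as $aB_k\le R+r_k-\delta$. Hence the proof of Theorem 7 applies as well. ∎

## 7 Discussion and Conclusion

For every nondecreasing time scaling, the worst-case values, gradients, velocity and distance to the Tikhonov curve along (1) are given by the closed formulas (8)–(11). The natural scale is $B$, and it may be replaced by $\beta$ exactly when (D) holds. Thus neither the restriction $\dot\beta/\beta<c$ in [4] nor the term $e^{-ct}$ in (4) reflects a limitation of the system for convex minimization.

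In [4, Section 4], the gradients were observed numerically to decay faster than (3) predicts. Theorem 4 identifies their true size: $\|\nabla f(x(t))\|\sim c\|x^*\|/\beta(t)$ when $\beta\to+\infty$, $\theta\to0$ and $x^*\neq0$.

Three questions are not settled here:

- the exact worst case for non-monotone $\beta$;
- the exact worst case when the Lipschitz constant of $\nabla f$ is prescribed;
- a finite-time gradient bound for (16), where Theorem 10 is only asymptotic.

## Appendix

We use the following classical facts from [7, Proposition 2.11, Lemmas 3.1 and 3.3, Theorem 3.6].

**Lemma 12.** *Let $f$ be proper, convex and lower semicontinuous.*

*i) For $h\in L^2(0,T;\mathcal H)$ and $u_0\in\operatorname{dom}f$, the problem $u'+\partial f(u)\ni h$, $u(0)=u_0$, has a unique solution in $H^1(0,T;\mathcal H)$. Two solutions with the same initial point satisfy $\|u_1(s)-u_2(s)\|\le\int_0^s\|h_1-h_2\|$.*

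*ii) If $u\in H^1(0,T;\mathcal H)$ and $\partial f(u)$ has a square integrable selection, then $f(u)$ is absolutely continuous. At almost every time, $(f(u))'=\langle\xi,u'\rangle$ for all $\xi\in\partial f(u)$.*

*iii) The Moreau envelope $f_\lambda$ is convex with Lipschitz gradient. With $Ju=u-\lambda\nabla f_\lambda(u)$, one has $\nabla f_\lambda(u)\in\partial f(Ju)$ and $f(Ju)\le f_\lambda(u)\le f(u)$.*

Under $(\mathbf H_\beta)$, the change of time leading from (1) to (2) is bi-Lipschitz on bounded intervals, and $\varepsilon$ is bounded and measurable. Picard iteration with $h=-\varepsilon x$ in i) gives existence and uniqueness for (1). The same argument applies to (16) when $\nabla g$ is Lipschitz.

By ii), for almost every $t$ the product $\langle w,\dot x(t)\rangle$ is the same for all $w\in\partial\varphi_t(x(t))$. This set contains $-\dot x(t)/\beta(t)$, which is therefore its element of minimum norm. This proves $\dot x=-\beta v$ almost everywhere.
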